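# BAYES SEQUENTIAL DESIGNS CAN BE INCONSISTENT IN THREE DIMENSIONS, BUT NOT IN TWO

Claude

*Autonomous unpublished manuscript*

**0. Summary.** Albert [1] obtained consistency for infinitely many states of nature by forcing every experiment to be used. We ask whether an exact Bayes procedure explores enough of its own accord. For identifiable analytic models with a positive prior density, the answer depends on the dimension $d$. If $d\le2$, then at every state in either hypothesis the risk tends to zero with the cost $c$, and the sample size is asymptotic in probability to $\log(1/c)/I(\theta)$. For each $d\ge3$ there is a normal model with a uniform prior in which every Bayes procedure is inconsistent. At two interior states it takes at least $c^{-1+o(1)}$ observations, and its two error probabilities sum to $1+o(1)$.

**1. Introduction.** Chernoff [2] proposed performing the experiment that would be best if the current estimate were the true state. Albert [1] extended this theory to infinite parameter spaces, judging a procedure at each state separately. To keep the estimate consistent, he gave every experiment a fixed minimum probability at every trial ([1], Theorem 1 and Section 12(c)).

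One might suppose that this precaution only repairs a short-sighted rule. A Bayes procedure plans all future trials optimally, and exploration becomes cheap as $c\to0$. The following prototype shows that this is not enough.

Let $\theta=(x,z)$ be uniform on $[-1,1]^{d-1}\times[-4,4]$. We test $z<0$ against $z>0$ with unit regret. Two experiments give normal vectors with identity covariance and means
$$m_1=(w,q),\qquad m_2=\big(x,\ \sin^{25p}(\pi z/2)\big),\tag{1.1}$$
where
$$w=z^{25p}(x,\,1-z^2),\qquad q=z^p(1-z^2)^2 .$$
Take either $d\ge3$ and $p=3$, or $d\ge4$ and $p=1$. The model is identifiable, and for $p=1$ the two experiments together have nonsingular Fisher information everywhere. The states $\theta^\pm=(0,\pm1)$ lie inside opposite hypotheses, and experiment 2 distinguishes them at once. We prove that at these states, with probability tending to one, a Bayes procedure never performs experiment 2.

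Schwarz [12] and Lorden [10] studied Bayes stopping regions for composite hypotheses, and our Lemma 2 is in their style. Kiefer and Sacks [8] constructed designs with asymptotically minimal integrated risk, a criterion that does not see individual states. Frequentist procedures attaining the information bound are known in many settings [6], [3], although they can be poor on prior average [7].

The closest negative result known to us is Komiyama's [9]. He showed that the Bayes rule for selecting the best normal mean with a fixed budget can have regret that is no smaller than a negative power of the budget. Incomplete learning under a fixed discount factor is familiar [11], [5], as is Bayes inconsistency in infinite dimensions [4]. We know of no earlier example of inconsistency under vanishing cost in a smooth finite-dimensional model, or of the critical dimension.

**2. The relevance of the Occam factor.** This section is motivation only. Suppose experiment 1 gives the same law at $\theta$ as on some distant set of states. After $n$ repetitions, the posterior odds between the two regions are roughly the ratio of the prior masses that fit the data. This ratio is a power $n^{-\Delta}$, of the kind studied by Watanabe [13].

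Finding out which region is correct costs a few observations. With probability $n^{-\Delta}$, it saves about $n$ observations. A Bayesian should therefore investigate if $\Delta<1$ and decline if $\Delta>1$. In an analytic model $\Delta<d/2$, which places the change between dimensions two and three.

**3. General formulation.** As in [1], there are experiments $e=1,\dots,M$, each costing $c$, and $\Theta=\Theta_0\cup\Theta_1\cup\Theta_2$. On stopping, one of $\Theta_1,\Theta_2$ is accepted and the other is rejected. Rejecting the true hypothesis costs $r(\theta)$, and nothing is lost on $\Theta_0$. With sample size $N$ and error probability $\alpha(\theta)$, the risk is
$$R(\theta)=cE_\theta N+r(\theta)\alpha(\theta).$$

Let $a(\theta)$ be the hypothesis opposite to $\theta$, and let $I(\theta,\varphi,e)$ be the Kullback–Leibler number. For $\mathbf x\in[0,\infty)^M$ put $|\mathbf x|=\sum x_e$ and
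$$I(\theta,\varphi,\mathbf x)=\sum_e x_eI(\theta,\varphi,e),\qquad G(\theta,\mathbf x)=\inf_{\varphi\in a(\theta)}I(\theta,\varphi,\mathbf x),\qquad I(\theta)=\max_{|\mathbf x|=1}G(\theta,\mathbf x).$$

Fix a prior $\pi$. For each $c$, let $B$ be any procedure, possibly randomized, that minimizes $\int R\,d\pi$. The optimality equation of dynamic programming supplies such a procedure, and a measurable optimal continuation from every history. We write $P$ for the joint law of the data and a state $\vartheta\sim\pi$.

We regard the observations as entries of a table with one row per experiment. At time $t$, the procedure $B$ has read $\mathbf n_t=(n_{t,e})$ entries from the rows. Its final counts are $N_e$. A competing procedure may read the same table, and may also buy *fresh* observations. A *round* is one fresh observation on every experiment.

The likelihood of the first $\mathbf x$ entries is $f_{\mathbf x}(\varphi)$, and $\bar f_{\mathbf x}=\int f_{\mathbf x}\,d\pi$. We write $f_t,\bar f_t$ when $\mathbf x=\mathbf n_t$, and $\pi_t$ for the posterior.

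Throughout, $L=\log(1/c)$ and $c$ is small. Positive constants $C,\kappa$ may change from line to line, but do not depend on $c$ or on sample sizes. The symbol $n^{-\infty}$ denotes a quantity smaller than every negative power of $n$.

**4. The main theorems.** Theorem 1 shows that $B$ is efficient at $\theta$ as long as a neighborhood of $\theta$ keeps posterior mass well above $1/n$. Theorem 2 turns this into a condition $\Delta(\theta)<1$ on the model and prior. Theorem 3 verifies the condition at every state when $d\le2$.

Theorem 4 proves inconsistency in (1.1). Theorem 5 shows that efficiency can fail when $\Delta=1$ exactly, with $d=3$, nonsingular information and separated hypotheses.

**5. The assumptions.**

A1: Experiment $e$ has density $\exp\{\langle m_e(\theta),y\rangle-\psi_e(m_e(\theta))\}$ in a minimal exponential family. The map $m=(m_1,\dots,m_M)$ is one-to-one, and its image is a compact subset of the interior of the product of the natural parameter spaces.

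Unless otherwise stated, distances and balls in $\Theta$ refer to $\|\theta-\varphi\|=|m(\theta)-m(\varphi)|$.

A2: $\Theta_1$ and $\Theta_2$ are nonempty, disjoint and relatively open. On them $r$ is measurable and $0<r\le1$.

A3: There is $K$ such that, for all $\varphi\in\Theta_1\cup\Theta_2$ and $0<\epsilon\le1/2$,
$$\int_{H(\varphi,\epsilon)}r\,d\pi\ge\epsilon^K .$$
Here $H(\varphi,\epsilon)$ consists of the states in the hypothesis of $\varphi$ that are within $\epsilon$ of $\varphi$ and at least $\epsilon^K$ from $a(\varphi)$.

By A1, $I(\theta,\varphi,e)\asymp|m_e(\theta)-m_e(\varphi)|^2$. By A2, $I(\theta)>0$ on $\Theta_1\cup\Theta_2$. The hypotheses are *separated* if their distance is positive.

An *analytic model of dimension $d$* satisfies A1–A3 and the following conditions. The set $\Theta$ is a $d$-dimensional compact convex polytope, $m$ is real analytic near $\Theta$, and $\pi$ has a density bounded away from $0$ and $\infty$.

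The prototype is such a model. The mean $m_2$ determines $x$. If $q\ne0$, the square of the last coordinate of $w$, divided by $q$, equals $z^{49p}$ and determines $z$. If $q=0$, then $m_2$ distinguishes $z=0,1,-1$. The same identities and the simple zeros at $z=0,\pm1$ show that $m$ is an immersion when $p=1$. Finally, $m$ is Lipschitz and
$$\operatorname{dist}(\theta,a(\theta))\ge\kappa|z|^p.\tag{5.1}$$
For $|z|\le3/4$ this follows from the sign of $q$, and otherwise from compactness. These facts give A3.

**6. Bounds on the stopping region.** Let $Z_{e,j}$ be the sum of the first $j$ entries of row $e$, centered under $\theta$. Then
$$\log\frac{f_{\mathbf x}(\varphi)}{f_{\mathbf x}(\theta)}=\sum_e\langle m_e(\varphi)-m_e(\theta),Z_{e,x_e}\rangle-I(\theta,\varphi,\mathbf x).\tag{6.1}$$
Bernstein's maximal inequality gives, uniformly in $\theta$,
$$P_\theta\Big[\max_{i\le j}|Z_{e,i}|\ge s\Big]\le C\exp\{-\kappa\min(s^2/j,s)\}.\tag{6.2}$$
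Let $\Omega_n(\theta)$ be the event that $|Z_{e,j}|\le\sqrt j\log^2n$ for all $e$ and all $j\le n^2$. Its complement has $P_\theta$-probability $n^{-\infty}$.

LEMMA 1. (a) *On $\Omega_n(\theta)$, for $|\mathbf x|\le Cn$, the expression (6.1) equals $-I(\theta,\varphi,\mathbf x)+O(n^{0.6})$. Moreover $\log(\bar f_{\mathbf x}/f_{\mathbf x}(\theta))$ is at most $Cn^{0.6}$, and is at least $-Cn^{0.6}$ if $\theta\notin\Theta_0$.*

(b) *From $j$ rounds one obtains an estimate with $P_\theta[\|\hat\theta-\theta\|\ge\delta]\le Ce^{-\kappa j\delta^2}$.*

(c) *Let $E$ depend only on the randomization and the first $n$ entries of each row. For large $n$ and all $\theta\notin\Theta_0$, we have $P_\theta[E]^2\le Cn^KP[E]$.*

PROOF. Part (a) follows from (6.1), since by A3 the ball of radius $1/n$ about $\theta\notin\Theta_0$ has mass at least $n^{-K}$. For (b), choose the state whose means are nearest to the sample means, and use (6.2). For (c), the Cauchy–Schwarz inequality gives $P_\theta[E]^2\le CP_\varphi[E]$ when $\|\varphi-\theta\|\le1/n$. Integrate over this ball. ∎

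The almost sure statements below hold under $P$. They therefore hold under every $P_\theta$ on finite histories, because all likelihoods are positive.

LEMMA 2. (a) *$B$ stops whenever some decision has posterior regret less than $c$.*

(b) *Let $H\subseteq\Theta_i$ be at distance at least $\delta$ from the other hypothesis. If $B$ rejects $\Theta_i$, then $\int_Hr\,d\pi_N\le CcL/\delta^2$.*

(c) *Let $n\ge\sqrt L$. On $\Omega_n(\theta)\cap[N\le3n]$, every $\varphi$ in the rejected hypothesis satisfies $I(\theta,\varphi,\mathbf n_N)\ge L-Cn^{0.6}$. If $\theta\notin\Theta_0$, then on this event*
$$NI(\theta)\ge G(\theta,\mathbf n_N)\ge L-Cn^{0.6}.\tag{6.3}$$

(d) *$P[N>n]\le2e^{-\kappa n/D}$, where $D=1/c$ in general and $D=L$ for separated hypotheses.*

PROOF. Part (a) is immediate.

For (b), a competitor can buy $CL/\delta^2$ rounds and test $H$ against the accepted hypothesis with errors at most $c$. It reverses the decision if $H$ wins. This gains at least $(1-c)\int_Hr\,d\pi_N$ and loses at most $CcL/\delta^2$.

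For (c), apply (b) to $H=H(\varphi,1/n)$, with $\varphi$ in a countable dense set. This gives $\int_Hrf_N\,d\pi\le CcLn^{2K}\bar f_N$. Estimate both sides by Lemma 1(a) and A3. If $a(\theta)$ is rejected, (6.3) follows. Otherwise $\varphi=\theta$ gives $L\le Cn^{0.6}$, and (6.3) is trivial.

For (d), every history has a continuation of risk at most $CcD$: either stop, or use Lemma 1(b). So the conditional expected remaining sample size of $B$ is at most $CD$. Apply Markov's inequality on successive blocks. ∎

**7. Bounds on the sample size.** Fix $\theta\in\Theta_1$; the other case is symmetric. Let $U^*\subseteq\Theta_1$ be a ball about $\theta$ on which $I\ge I(\theta)/2$. For $\varphi\in U^*$ define
$$T(\varphi,\mathbf n)=\min\{|\mathbf x|:\ \mathbf x\ge\mathbf n,\ G(\varphi,\mathbf x)\ge L\}.$$
This is the least total sample that provides enough information, given the experiments already performed.

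LEMMA 3. *$T(\varphi,0)=L/I(\varphi)$. The function $T$ is nondecreasing in $\mathbf n$, and one observation raises it by at most one. For $\varphi,\varphi'\in U^*$,*
$$|\mathbf n|\le T(\varphi,\mathbf n)\le|\mathbf n|+(L-G(\varphi,\mathbf n))^+/I(\varphi),\tag{7.1}$$
$$|T(\varphi,\mathbf n)-T(\varphi',\mathbf n)|\le C\|\varphi-\varphi'\|(|\mathbf n|+L).\tag{7.2}$$

PROOF. The function $G(\varphi,\cdot)$ is nondecreasing, homogeneous and superadditive. This gives the first statements, and adding a multiple of an optimal design to $\mathbf n$ gives (7.1). For (7.2), apply (7.1) at the minimizer for $\varphi'$, using $|G(\varphi,\mathbf x)-G(\varphi',\mathbf x)|\le C\|\varphi-\varphi'\||\mathbf x|$. ∎

THEOREM 1. *Let $\theta\notin\Theta_0$ and $\delta,\epsilon>0$. There is a ball $U$ about $\theta$ such that, for small $c$ and all $n\ge(1+\delta)L/I(\theta)$,*
$$P_\theta\big[N>n\text{ and }\pi_t(U)\ge n^{-1+\epsilon}\text{ for all }t\le n\big]\le1/n .$$

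PROOF. We may assume $\epsilon<1/4$. Fix an integer $k$ with $k\epsilon/2>K+2$, and put $g=\delta n/((1+\delta)k)$. Choose balls $U_0\supset\dots\supset U_k=U$ about $\theta$ with fixed, strictly decreasing radii, all less than half that of $U^*$. By (7.2) we can make them so small that
$$|T(\varphi,\mathbf n)-T(\theta,\mathbf n)|\le g/4\qquad(\varphi\in U_0,\ |\mathbf n|\le n).\tag{7.3}$$

Let $\sigma_j$ be the first $t\le N\wedge n$ at which $T(\theta,\mathbf n_t)\ge L/I(\theta)+jg$, or $\infty$ if there is none. Put
$$E_j=[\sigma_j<\infty,\ \pi_t(U)\ge n^{-1+\epsilon}\text{ for }t\le\sigma_j],\qquad u_j=P[E_j,\ \vartheta\in U_j].$$
The event in the theorem is contained in $E_k$. Conditioning at $\sigma_j$ gives
$$P[E_j]\le n^{1-\epsilon}u_j.\tag{7.4}$$

For $j<k$, consider a competitor that follows $B$, except that on $E_j$ it does the following at time $\sigma_j$.

1. It uses $\lceil\log^2n\rceil$ rounds to test $U_{j+1}$ against the complement of $U_j$. If the complement wins, it resumes $B$.
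2. Otherwise it computes $\hat\theta$ from $\lceil n^{2/3}\rceil$ rounds, and resumes $B$ if $\hat\theta\notin U^*$. If $\hat\theta\in U^*$, it reads the table up to an integer vector $\mathbf x\ge\mathbf n_{\sigma_j}$ with
$$G(\hat\theta,\mathbf x)\ge L+n^{3/4},\qquad|\mathbf x|\le T(\hat\theta,\mathbf n_{\sigma_j})+Cn^{3/4}.$$
3. It accepts $\Theta_1$ if $\bar f_{\mathbf x}\ge e^{L+\sqrt n}\sup_{\Theta_2}f_{\mathbf x}$. Otherwise it resumes $B$.

There are at most $(Cn)^M$ possible vectors $\mathbf x$. By Markov's inequality, step 3 errs with probability at most $cn^{-\infty}$. This bounds the increase in expected regret.

Let $\Gamma$ be the event that step 2 is reached, $\vartheta\in U_j$, $\Omega_n(\vartheta)$ holds, and $\|\hat\theta-\vartheta\|\le n^{-0.3}$. By Lemma 1(b), step 2 is reached outside $\Gamma$ with probability $n^{-\infty}$, and it then adds at most $Cn$ observations. Also
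$$P[\Gamma]\le u_j,\qquad P[\Gamma\cap E_{j+1}]\ge u_{j+1}-n^{-\infty}.$$

On $\Gamma$ we have $G(\vartheta,\mathbf x)\ge L+n^{3/4}-Cn^{0.7}$, so step 3 accepts by Lemma 1(a). By (7.2), the competitor uses at most $T(\vartheta,\mathbf n_{\sigma_j})+Cn^{3/4}$ observations in all. On the same event $B$ uses
$$N\ge T(\vartheta,\mathbf n_{N\wedge n})-Cn^{0.6}.$$
For $N\le3n$ this follows from (6.3) and (7.1). For $N>3n$ it holds because the right side is at most $3n$.

So the competitor saves at least $-Cn^{3/4}$ observations on $\Gamma$. By (7.3), it saves at least $g/2-1-Cn^{3/4}$ on $\Gamma\cap E_{j+1}$. Since $B$ is Bayes,
$$(g/2-1)u_{j+1}\le C\log^2n\,P[E_j]+Cn^{3/4}u_j+n^{-\infty}.$$
By (7.4), $u_{j+1}\le n^{-\epsilon/2}u_j+n^{-\infty}$, and hence $u_k\le n^{-k\epsilon/2}+n^{-\infty}$. The proof of Lemma 1(c) integrates only over a ball inside $U$. It therefore gives $P_\theta[E_k]^2\le Cn^Ku_k\le n^{-2}$. ∎

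DEFINITION. Let $Q(\mathbf x,b)$ be the set of $\varphi$ with $\sqrt{x_e+1}\,|m_e(\varphi)-m_e(\theta)|\le b$ for all $e$. The *Occam exponent* of $\theta$ is
$$\Delta(\theta)=\lim_{s\downarrow0}\ \limsup_{n\to\infty}\ \sup_{|\mathbf x|\le n}\ \frac1{\log n}\log\frac{\pi(Q(\mathbf x,n^s))}{\pi(Q(\mathbf x,n^{-s}))}.$$

THEOREM 2. *Let $\theta\notin\Theta_0$ and $\Delta(\theta)<1$. As $c\to0$, $R(\theta)\to0$ and $N/L\to1/I(\theta)$ in $P_\theta$-probability. If the hypotheses are separated, then also $E_\theta N\sim L/I(\theta)$ and $\alpha(\theta)\le cL^C$.*

PROOF. Put $4\epsilon=1-\Delta(\theta)$. Choose $s$ so that the ratio in the definition is eventually at most $n^{1-3\epsilon}$. Fix $\delta>0$ and take $U$ from Theorem 1. Let $\Lambda_t=\sup_\varphi f_t(\varphi)/f_t(\theta)$.

Work on $\Omega_n(\theta)$ with $t\le N\wedge n$. By (6.1), $f_t(\varphi)/f_t(\theta)$ is at least $1/2$ on $Q(\mathbf n_t,n^{-s})\subseteq U$. It is at most $\exp(-\kappa n^{2s})$ outside $Q(\mathbf n_t,n^s)$. Both sets have prior mass at least $n^{-C}$. Hence
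$$\pi_t(U)\ge\kappa n^{-1+3\epsilon}/\Lambda_t .$$
Since $m$ is bounded, (6.1) also gives
$$\log\Lambda_t\le C\max_{e,\ 1\le j\le n}\min\big(|Z_{e,j}|^2/j,\ |Z_{e,j}|\big).$$
Apply (6.2) on dyadic blocks. The probability that some $\Lambda_t$ exceeds $\kappa n^{2\epsilon}$ is at most a negative power of $n$. By Theorem 1 there is $\beta\in(0,1)$ with
$$P_\theta[N>n]\le n^{-\beta}\qquad\big(n\ge(1+\delta)L/I(\theta)\big).\tag{7.5}$$

With Lemma 2(c), this gives $N/L\to1/I(\theta)$ in probability. Taking $\varphi=\theta$ in that lemma gives $\alpha(\theta)\to0$. Now sum (7.5) up to $D\log^2D$, and use Lemmas 2(d) and 1(c) beyond that point. The result is
$$E_\theta N\le(1+\delta)L/I(\theta)+o(D).$$
This proves all the assertions except the last.

For separated hypotheses take $n=\lceil L^3\rceil$. Outside an event of probability $o(c)$, we have $N\le n$ and $|Z_{e,j}|\le n$ for all $j\le n$. Then $f_N$ varies by a bounded factor over $H(\theta,1/n)$. If $B$ errs, Lemma 2(b) and A3 give $f_N(\theta)\le cL^C\bar f_N$. Integrating over these histories gives $\alpha(\theta)\le cL^C$. ∎

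THEOREM 3. *In an analytic model of dimension $d$, $\Delta(\theta)<d/2$ for every $\theta\notin\Theta_0$. Thus, if $d\le2$, the conclusions of Theorem 2 hold at every such state.*

PROOF. We use the standard sublevel estimate for analytic functions (see [13], Chapter 7). There is $\beta\in(0,d]$ such that every nonconstant $m_e$ satisfies
$$\pi\{\varphi:|m_e(\varphi)-m_e(\theta)|\le b\}\le Cb^\beta\qquad(b>0).$$
Let $j$ be the largest $x_e+1$ among these experiments. Then $\pi(Q(\mathbf x,n^s))\le C(n^sj^{-1/2})^\beta$. Since $m$ is Lipschitz, $\pi(Q(\mathbf x,n^{-s}))\ge\kappa(n^{-s}j^{-1/2})^d$. As $j\le n+1$,
$$\Delta(\theta)\le(d-\beta)/2.\qquad∎\tag{7.6}$$

**8. Inconsistency in three or more dimensions.** We now treat (1.1). Both choices of $(d,p)$ satisfy
$$d/2-1/(2p)\ge4/3.\tag{8.1}$$
Lemma 4 shows that many trials of experiment 1 are needed in any case. Lemmas 5 and 6 show that, if those trials look like pure noise, a trial of experiment 2 is worth less than it costs.

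LEMMA 4. *There is $\kappa_0>0$ such that $h=\lfloor\kappa_0L\rfloor$ satisfies $P[N_1<h]\le c^\kappa$.*

PROOF. Outside an event of probability $Ce^{-\kappa h}$, the first $h$ partial sums of row 1 have norm at most $Ch$. Suppose this holds and $N_1<h$. For small $\kappa_0$, the likelihood from row 1 then varies over $\Theta$ by a factor of at most $c^{-1/4}$.

Put $\delta=c^{1/(8p)}$ and $H=[\delta\le|z|\le4-\delta]$. By Lemma 2(b) and (5.1), the rejected half of $H$ has posterior mass at most $Cc^{3/4}L$. Translation of $z$ by $4$ matches the two halves and preserves $m_2$ and $\pi$. Hence $\pi_N(H)\le Cc^{1/2}L\le1/2$. By Markov's inequality, this has probability at most $2\pi(\Theta\setminus H)\le C\delta$. ∎

Let $S_n=(S_n^w,S_n^q)$ be the sum of the first $n$ entries of row 1, and put
$$\ell_n^w=\exp\{\langle w,S_n^w\rangle-n|w|^2/2\},\qquad\ell_n^q=\exp\{qS_n^q-nq^2/2\}.$$
Call row 1 *quiet at $t$* if $|S_t|\le\sqrt t(\log t)^{1/3}$.

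Fix a history consisting of $t\ge h$ entries of row 1, quiet at $t$. All estimates below are uniform over such histories. Normalize Lebesgue measure $d\theta$ so that the $x$-cube has mass one. For $|z|>3/4$ we have $|w|\ge\kappa u$, where $u$ is the Euclidean distance to the nearer of $\theta^\pm$. Quietness gives
$$\ell_t^w\le t^{o(1)}e^{-t|w|^2/4},\qquad\ell_t^q\le t^{o(1)}e^{-tq^2/4},\qquad W:=\int\ell_t^w\ell_t^q\,d\theta=t^{-1/(2p)+o(1)}.\tag{8.2}$$
Let $A=[|z|\le t^{-1/(10p)}]$. On $A$,
$$L\le Ct\le C|z|^{-10p},\qquad|\log\ell_t^w|\le C|z|^{15p}.\tag{8.3}$$

DEFINITION. In the *reduced problem*, the state is $z\in A$ and each observation is $N(q(z),1)$ and costs $c$. Sampling starts at time $t$ with prior measure $\ell_t^q\,d\nu$, where $d\nu=(1-|z|^{13p})\,dz$ on $A$. Let $\tilde B$ be a Bayes procedure for it, with stopping time $\tilde N\ge t$ and integrated risk $v$. Put $\Phi_n=\int\ell_n^q\,d\nu$.

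By (8.3), $v\le\Phi_t\le W$. By symmetry, $\tilde B$ decides according to the sign of $S^q_{\tilde N}$.

LEMMA 5. *Almost surely on $[\tilde N=n]$, we have $1/\Phi_n\le Cc\,n^{1+1/(2p)}\log n$.*

PROOF. Assume that $S=S_n^q\ge0$, that $z>0$ is accepted, and that $\Phi_n<1/c$. The range of $q$ on $A$ is $[-b,b]$ with $b\asymp t^{-1/10}$. For $0\le s<s'\le b$ we have $\nu[s\le q\le s']\asymp s'^{1/p}-s^{1/p}$.

Put $\xi=\max(1,S/\sqrt n)$. If $S\le nb$, then $\xi\le\sqrt n$. Otherwise $1/c>\Phi_n\ge\kappa be^{Sb/4}$, so $S\le Cn/b$. In both cases $\xi\le Cn^{0.6}$. Define
$$y=\xi^{0.6}/\sqrt n,\qquad\delta=1/(\xi\sqrt n),\qquad j=\lceil n/\xi\rceil .$$
Both $y$ and $2\delta$ are less than $b$. The posterior $\nu_n$ satisfies
$$\nu_n[q\le-\delta]\ge\kappa\delta^{1/p}/\Phi_n,\qquad\nu_n[q<y/2]\le Ce^{-\kappa\xi}.\tag{8.4}$$
The first bound holds because $\log\ell_n^q\ge-4$ on $[-2\delta,-\delta]$. The second is trivial if $\xi=1$. If $\xi>1$, then $\log\ell_n^q$ increases up to $q=y$, and rises by at least $3Sy/32$ between $y/2$ and $3y/4$. The integral of $\ell^q_n$ over $q<y/2$ is at most $Cy^{1/p}$ times its value at $y/2$. Compare this with the integral over $[3y/4,y]$.

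Instead of stopping, one could take $j$ more observations. If their mean is below $y/4$, use $CL/\delta^2$ further observations to test $q\le-\delta$ against $q\ge0$ with errors at most $c$. Reverse the decision if the former wins. This cannot improve on $\tilde B$, so
$$\tfrac14\nu_n[q\le-\delta]\le c\Big\{j+1+CL\delta^{-2}\big(\nu_n[q<y/2]+e^{-jy^2/32}\big)\Big\}.$$
With (8.4), this gives
$$1/\Phi_n\le Cc\,n^{1+1/(2p)}\big\{1+L\xi^3\exp(-\kappa\xi^{0.2})\big\}.$$
The last factor is at most $CL$, which suffices if $n\ge c^{-1/3}$. If $n<c^{-1/3}$, we obtain $e^{\xi^2/2}\ge\Phi_n\ge\kappa c^{-1/2}/L$. Then $\xi^2\ge L/2$, and the last factor is bounded. ∎

LEMMA 6. *For small $c$, after a history of $t\ge h$ entries of row 1 that is quiet at $t$, every continuation beginning with experiment 2 exceeds the minimal posterior risk by at least $c/2$.*

PROOF. We use the following *guard*. It watches a sequence of $N(q,1)$ observations made after time $t$. It stops when the sum of the first $i$ has absolute value at least $\sqrt{20Li}$, and decides by the sign. It stops in any case at $i=J=\lceil c^{-3}\rceil$.

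A crossing on the wrong side has probability at most $Jc^{10}$. The expected regret from truncation at $J$ is at most $c^2$ times the expected sampling cost. Except with probability $c^{10}$, the guard stops within
$$j(z)=\min\big(J,\lceil80L/q^2\rceil\big)$$
steps. On $A$ we have $j(z)\le CL|z|^{-2p}\le C|z|^{-12p}$.

*Lower bound.* Take a continuation beginning with experiment 2, and waive the cost of that trial. We show that its remaining posterior risk is at least $v/W-O(c^2)$. We may assume this risk is at most one.

Attach the guard as follows. Give it the last coordinate of each trial of experiment 1. At each paid trial of experiment 2, give it a free auxiliary $N(q,1)$ observation. This raises the posterior risk by $O(c^2)$ at most.

Let $R'(x,z)$ be the resulting risk function. Let $R^0(x,z)$ be the risk when the means $w$ and $\sin^{25p}(\pi z/2)$ are replaced by zero. Compare the two laws of the first $j(z)+1$ entries of each row. On $A$, their log likelihood ratio is normal with standard deviation at most $C|z|^{25p}\sqrt{j(z)}$. Except with probability $Cc^{10}$, it is therefore at most $C|z|^{14p}$ in absolute value. The loss never exceeds $2c^{-2}$, so
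$$R'(x,z)\ge(1-C|z|^{14p})R^0(x,z)-Cc^8\qquad\text{on }A.$$

The average of $R^0(x,z)$ over $x$ is the risk function of a randomized procedure for the reduced problem. Indeed, each paid step uses one $N(q,1)$ observation, and all other data can be simulated after drawing $x$. By (8.3), $\ell_t^w(1-C|z|^{14p})\ge1-|z|^{13p}$ on $A$. Hence $\int R'\ell_t^w\ell_t^q\,d\theta\ge v-O(c^2W)$, as claimed.

*Upper bound.* We construct a continuation of posterior risk at most $v/W+o(c)$. Perform experiment 1 and follow $\tilde B$, with the guard, using only the last coordinates.

An *alarm* occurs at time $n$ if $|S_n^w|>\sqrt n\log n$. At each alarm, before $\tilde B$ acts, use $CL$ rounds to estimate $z$ within $1/4$, with failure probability at most $c^{10}$. If $|\hat z|>1/2$, stop and decide by its sign. Otherwise go on.

Failed estimates and wrong crossings of the guard contribute $O(c^2)$ to the risk. So does truncation, once the sampling cost is bounded as below. If no estimate fails, an alarm never causes an error, and the first alarm ends the procedure when $|z|>3/4$.

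Write $\ell_t^w=(1-|z|^{13p})1_A+\omega$. Then $\omega\ge0$, and $\omega\le2|z|^{13p}$ on $A$. Against the first term, the observations and errors of $\tilde B$ contribute at most $v$ to the unnormalized risk. We show that everything else contributes $o(cW)$.

First consider the remaining sampling costs, in units of $c$.

- On $A$, $\omega\,j(z)\le C|z|^p=o(1)$. The drift of $S^w$ during $j(z)$ steps is at most one. So the expected number of alarms is $t^{-\infty}+O(c^7)$, and each costs $CL\le Ct$. The contribution is $o(W)$.
- If $z\notin A$ and $|z|\le3/4$, then $q^2\ge\kappa t^{-1/5}$. The expected number of observations is at most $t^C$. By (8.2), this region has weight at most $\exp(-\kappa t^{4/5})$.
- If $|z|>3/4$, an alarm fails to occur at a time $n\ge2t+u^{-5/2}$ with probability $n^{-\infty}$. So the expected number of observations is at most $C(t+u^{-5/2})$. Its integral against $t^{o(1)}e^{-\kappa tu^2}$ is at most $t^{5/4-d/2+o(1)}$. This is $o(W)$ by (8.1).

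It remains to bound the errors of $\tilde B$ against the weight $\omega$. Let $P_0$ give mean zero to the entries of row 1 after time $t$. A wrong decision at time $n$ implies $qS_n^q\le0$. Therefore
$$\ell_t^q\,P_\theta[\tilde N=n,\text{ wrong}]\le e^{-nq^2/2}P_0[\tilde N=n].$$
Let $\chi_n(\theta)=1$ for $|z|\le3/4$, and otherwise let it be the probability of no alarm at time $n$. Given $\theta$, alarms are independent of $\tilde B$. So these errors contribute at most
$$\sum_{n\ge t}P_0[\tilde N=n]\,a_n,\qquad a_n=\int\omega\,e^{-nq^2/2}\chi_n\,d\theta.\tag{8.5}$$
The first two regions contribute $O(n^{-6})$ to $a_n$. On the third, $\omega\chi_n=E_0[\ell_n^w;\text{ no alarm at }n]$. This is at most $t^{o(1)}$, and also at most $\exp\{|w|\sqrt n\log n-n|w|^2/2\}$. Its integral is thus at most $n^{-d/2+o(1)}$.

By (8.1), $a_nn^{1+1/(2p)}\log n\to0$ uniformly in $n\ge t$. By Lemma 5, the sum (8.5) is at most
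$$o(c)\sum_nE_0[\Phi_n;\tilde N=n]\le o(c)\,\Phi_t\le o(cW),$$
because $\Phi_n$ is a nonnegative $P_0$-martingale.

Restoring the waived cost $c$ in the lower bound completes the proof. ∎

THEOREM 4. *In the model (1.1), let $B$ be any Bayes procedure and let $\epsilon>0$. Then $I(\theta^\pm)>0$, but as $c\to0$,*
$$P_{\theta^\pm}\big[N_2=0,\ N\ge c^{-1+\epsilon}\big]\to1,\qquad\alpha(\theta^+)+\alpha(\theta^-)\to1 .$$

PROOF. Let $\tau$ be the number of trials preceding the first trial of experiment 2, with $\tau=\infty$ if there is none. By Lemma 6, for $t\ge h$ the event that $\tau=t$ and row 1 is quiet at $t$ is null.

Let $F$ be the event that $\tau<h$ and row 1 is quiet at $h$. Making $B$ buy the first $h$ entries of row 1 in advance raises its integrated risk by at most $chP[N_1<h]$. On $F$, the next purchase of this modified procedure is a trial of experiment 2. By Lemma 6, switching to an optimal continuation on $F$ saves at least $cP[F]/2$. Hence $P[F]\le2hc^\kappa$. By Lemmas 1(c) and 4, both $F$ and $[N<h]$ have $P_{\theta^\pm}$-probability tending to zero.

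Since $m_1(\theta^\pm)=0$, the law of the iterated logarithm shows that row 1 is quiet at every $t\ge h$ with probability tending to one. Thus $P_{\theta^\pm}[N_2=0]\to1$. On this event the data have the same law under $\theta^+$ and $\theta^-$. Under both states $N<\infty$ almost surely, by Lemmas 2(d) and 1(c). Each decision is wrong at exactly one of the two states, so the error probabilities sum to $1+o(1)$.

Finally, suppose $B$ stops at a quiet time $t\ge h$ with $N_2=0$. By (8.2), each half of the set $[1\le t^{1/(2p)}|z|\le2]$ has posterior mass $t^{-o(1)}$. Lemma 2(b) and (5.1) give $t^{-o(1)}\le CcLt$. Hence $t\ge c^{-1+\epsilon}$ for small $c$. ∎

**9. Separated hypotheses and the critical exponent.** Let $(x,z)$ be uniform on $[-1,1]^2\times[-5/4,3]$. Test $\Theta_1=[z<1]$ against $\Theta_2=[z>2]$ with unit regret. In this section put $q(z)=z(z+1)$ and $s(z)=\sin^8(\pi z/2)$. The observations are normal with identity covariance and means
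$$m_1=(s(z)x,\ q(z)),\qquad m_2=(x,\ 10s(z)).\tag{9.1}$$

Two distinct values of $z$ with the same $q$ have sum $-1$, and in this range they have different $s$. Also $q'$ vanishes only at $-1/2$, where $s'\ne0$. So this is an analytic model with nonsingular Fisher information.

Let $\theta^*=(0,-1)$, so that $m_1(\theta^*)=0$. Equal use of the two experiments gives
$$I(\theta^*)\ge\tfrac14\min_{2\le z\le3}\{q^2+100(1-s)^2\}\ge19,$$
as one sees by splitting the range at $z=5/2$. Experiment 1 alone gives information $18$.

THEOREM 5. *In the model (9.1), $\Delta(\theta^*)=1$, and Bayes procedures satisfy*
$$\liminf_{c\to0}E_{\theta^*}N/L>1/I(\theta^*).$$

PROOF. Put $n=\lceil L\log^2L\rceil$. By Lemmas 2(d) and 1(c), $[N>n]$ has probability $L^{-\infty}$ under $P$, and uniformly under $P_\theta$ for $\theta\in\Theta_1$. Every value of $m_2$ is approached within each hypothesis. So Lemma 2(c) gives $P[N_1<h]=L^{-\infty}$ for $h=\lfloor\kappa_0L\rfloor$ with a suitable $\kappa_0>0$.

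Let $F$ be the event that the sum of the first $h$ entries of row 1 has norm at most $\sqrt h$. Put
$$A=[|z|\le L^{-1/3}],\qquad A'=[2<z\le2+L^{-1/3}].$$
We have $P_\theta[F]\le C\exp(-\kappa L|m_1|^2)$. Also $|m_1|\ge\kappa|z|$ for $z\ge-1/2$, and $|m_1|\ge\kappa|(x,z+1)|$ otherwise. Therefore
$$P[F]\le CL^{-1/2},\qquad P[F,\ \vartheta\notin A]\le CL^{-3/2}.\tag{9.2}$$

Let $\mathcal G$ be the set of terminal histories of $B$ with the following properties:

- $F$ holds and $\Theta_1$ is accepted.
- $N\le n$ and $h\le N_1\le L$.
- The mean $\bar Y$ of the entries read from row 1 has norm at most $L^{-1/4}$.
- The sum of the entries read from row 2 has norm at most $12n$.

For $\theta\in A$, the event $F\cap\Omega_n(\theta)\cap[N\le n]$ implies $\mathcal G$. The decision and the bound $N_1\ge h$ come from Lemma 2(c). The bound $N_1\le L$ comes from Lemmas 1(a) and 2(a), since $G(\theta,\mathbf x)\ge17x_1$. Thus $P_\theta[F\setminus\mathcal G]=L^{-\infty}$ uniformly on $A$.

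Consider a competitor that first reads $h$ entries of row 1, and runs $B$ if $F$ fails. On $F$ it draws $x'$ uniformly and runs $B$ with row 2 replaced by free simulated $N((x',0),\mathrm{Id})$ data. It allows this run at most $n$ steps and $L$ real observations. If a history in $\mathcal G$ results, it accepts $\Theta_1$. Otherwise it uses $CL$ rounds to decide with error at most $c$.

For a set $X$ of states, let $g_X$ and $g'_X$ be the densities of the history jointly with $[\vartheta\in X]$, for the real and simulated runs respectively. We claim that on $\mathcal G$,
$$g'_A=(1+O(1/L))\,g_A,\qquad g'_{\Theta_2}=(1+O(1/L))\,g_{A'}.\tag{9.3}$$
On $A\cup A'$ we have $s\le CL^{-8/3}$. Replacing $s$ by zero changes the log likelihood by $O(nL^{-8/3})=O(1/L)$. After this replacement, row 1 involves only $z$ and row 2 only $x$. The real and simulated densities then agree, both for $X=A$ and for $X=A'$.

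To pass from $A'$ to $\Theta_2$, let $y$ be the last coordinate of $\bar Y$. Then $|m_1-\bar Y|^2\ge(6-y)^2+50L^{-1/3}$ on $\Theta_2\setminus A'$. For $2<z\le2+1/L$ it is at most $(6-y)^2+CL^{-1/2}$. Since $N_1\ge h$, we get $g'_{\Theta_2\setminus A'}\le L^{-\infty}g'_{A'}$. This proves (9.3).

Off $F$, the competitor uses at most $hP[N_1<h]=L^{-\infty}$ extra observations on average. Optimality of $B$ therefore gives
$$\int_{\mathcal G}\Big[(N_1+N_2)g_A+\frac{g_{A'}}c\Big]\le\int_{\mathcal G}\Big[N_1g'_A+\frac{g'_{\Theta_2}}c\Big]+CL\Big(P[F]-\int_{\mathcal G}g'_A\Big)+L^{-\infty}.$$
Both $\int_{\mathcal G}N_1g_A$ and $\int_{\mathcal G}g_{A'}/c$ are at most $CL\,P[F]$, the latter by Lemma 2(b). By (9.2) and (9.3),
$$\int_{\mathcal G}N_2\,g_A\le CL^{-1/2}.$$

So some state $\theta_c$ with $|z|\le L^{-1/2}$ has $E_{\theta_c}[N_2;\mathcal G]\le C$. It also has $P_{\theta_c}[\mathcal G]\ge\kappa$. For a fixed large $k$, the event $E=[N_1\le L,\ N_2\le k]$ then has $P_{\theta_c}[E]\ge\kappa/2$. By the Cauchy–Schwarz inequality,
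$$P_{\theta_c}[E]^2\le P_{\theta^*}[E]\exp\{L|m_1(\theta_c)|^2+Ck\}\le CP_{\theta^*}[E].$$
Hence $P_{\theta^*}[E]$ is bounded away from zero.

On $E$ we have $G(\theta^*,\mathbf n_N)\le18N_1+50k$. Now apply (6.3). Outside an event of vanishing probability, $N\ge(1-o(1))L/18$ on $E$, and $N\ge(1-o(1))L/I(\theta^*)$ off $E$. Since $I(\theta^*)\ge19$, the asserted inequality follows.

By Theorem 2, $\Delta(\theta^*)\ge1$. The coordinates $q$ of $m_1$ and $x_1$ of $m_2$ have simple zeros. So (7.6) holds with $\beta=1$, and $\Delta(\theta^*)\le1$. ∎

**10. Concluding remarks.** (a) The inconsistency is caused by the design. If every experiment receives a fixed share of the trials, as in [1], Lemma 1(a) shows that the posterior from the same prior concentrates at $\theta^\pm$. Forced exploration thus gives a protection that exact Bayes optimality does not.

(b) The phenomenon needs infinitely many states. For a finite parameter space and a prior of full support, $\Delta=0$ everywhere.

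(c) Theorem 2 does not assert that the total risk is asymptotic to $cL/I(\theta)$. Its error bound allows a power of $L$, and without separation it determines the sample size only in probability. We also leave open whether inconsistency can occur in dimension exactly three with nonsingular Fisher information. Theorem 5 gives inefficiency in that case, and Theorem 4 gives inconsistency from dimension four on.

REFERENCES

[1] A. E. Albert, "The sequential design of experiments for infinitely many states of nature," *Ann. Math. Statist.*, Vol. 32 (1961), pp. 774–799.

[2] H. Chernoff, "Sequential design of experiments," *Ann. Math. Statist.*, Vol. 30 (1959), pp. 755–770.

[3] R. Degenne and G. Serré, "The optimal rates of sequential testing and bandit identification," arXiv:2612.05673, 2026.

[4] P. Diaconis and D. Freedman, "On the consistency of Bayes estimates," *Ann. Statist.*, Vol. 14 (1986), pp. 1–26.

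[5] D. Easley and N. M. Kiefer, "Controlling a stochastic process with unknown parameters," *Econometrica*, Vol. 56 (1988), pp. 1045–1064.

[6] A. Garivier and E. Kaufmann, "Optimal best arm identification with fixed confidence," *Conference on Learning Theory*, 2016.

[7] K. Jang, J. Komiyama and K. Yamazaki, "Fixed confidence best arm identification in the Bayesian setting," arXiv:2402.10429, 2024.

[8] J. Kiefer and J. Sacks, "Asymptotically optimum sequential inference and design," *Ann. Math. Statist.*, Vol. 34 (1963), pp. 705–750.

[9] J. Komiyama, "Suboptimal performance of the Bayes optimal algorithm in frequentist best arm identification," arXiv:2202.05193, 2022.

[10] G. Lorden, "Integrated risk of asymptotically Bayes sequential tests," *Ann. Math. Statist.*, Vol. 38 (1967), pp. 1399–1422.

[11] M. Rothschild, "A two-armed bandit theory of market pricing," *J. Econom. Theory*, Vol. 9 (1974), pp. 185–202.

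[12] G. Schwarz, "Asymptotic shapes of Bayes sequential testing regions," *Ann. Math. Statist.*, Vol. 33 (1962), pp. 224–236.

[13] S. Watanabe, *Algebraic Geometry and Statistical Learning Theory*, Cambridge University Press, Cambridge, 2009.
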